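# Procrastinating with Menus: Near-Optimal, Anytime, Adaptive Per-Instance Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm configuration seeks parameter settings that make a solver fast on a distribution of inputs. Structured Procrastination with Confidence (Kleinberg et al., 2019) is an anytime, adaptive procedure that finds an $(\epsilon,\delta)$-optimal one of $n$ configurations in time $\tilde O(\mathrm{OPT}\cdot n/(\epsilon^2\delta))$. Its benchmark $\mathrm{OPT}$ is the mean runtime of the best single configuration. We extend this guarantee to a stronger benchmark: the best member of any finite class $\Pi$ of *selectors*, which choose a configuration from the features of the input. Counting only solver time, our procedure returns a deterministic $(\epsilon,\delta)$-optimal selector in time $\tilde O(\mathrm{OPT}\cdot n\log|\Pi|/(\epsilon^2\delta))$, where $\mathrm{OPT}$ now refers to the best selector. It is anytime, and it recovers the earlier adaptive bound when the selectors are constant. The new bound is worst-case optimal up to factors polylogarithmic in $n/(\epsilon\delta)$. The returned selector may lie outside $\Pi$, and we prove that staying inside $\Pi$ costs a further factor of about $1/\delta$. A variant that returns a randomized selector needs only polynomially many calls to an optimization oracle for $\Pi$.

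## 1 Introduction

Solvers for hard combinatorial problems have many parameters, and setting them well can reduce runtime by orders of magnitude. Tools such as ParamILS (Hutter et al., 2009) and SMAC (Hutter et al., 2011) automate this search heuristically. Kleinberg et al. (2017) gave it a worst-case theory. Their procedure, Structured Procrastination (SP), finds a configuration whose mean runtime is within a factor $1+\epsilon$ of optimal once a $\delta$ fraction of its runs is capped. It takes time $\tilde O(\mathrm{OPT}\cdot n/(\epsilon^2\delta))$, which is nearly the best possible. Structured Procrastination with Confidence (SPC; Kleinberg et al., 2019) refines the bound to $\tilde O(\mathrm{OPT}\sum_i V_i)$, where $V_i\le 1/(\epsilon^2\delta)$ measures how hard configuration $i$ is to rule out. Neither procedure needs to be told $\epsilon$ or $\delta$.

Both guarantees compare against one configuration used on every input. This can be a weak standard. If each of two configurations is slow on a different half of the inputs, then $\mathrm{OPT}$ is large, so the search is slow and so is its result. A rule that looks at the input before choosing may be faster by an arbitrary factor. Systems such as SATzilla (Xu et al., 2008) and ISAC (Kadioglu et al., 2010) learn such rules, but gathering their training data is expensive.

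We show that the guarantee of SPC extends to the best rule in any finite class, with a running time proportional to the runtime of *that rule*.

### 1.1 Earlier Guarantees

LeapsAndBounds (Weisz et al., 2018) sharpens the logarithms in SP's bound. CapsAndRuns and ImpatientCapsAndRuns (Weisz et al., 2019, 2020) adapt to variances and gaps and use a capped benchmark, a direction we do not pursue. Any of these procedures can treat each selector in $\Pi$ as a configuration. Its worst-case cost of competing with the best one is then linear in $|\Pi|$, which is typically exponential in the number of features.

The usual alternative is to run every configuration on every training instance and then fit a selector. Gupta and Roughgarden (2017) and Balcan et al. (2021) bound the number of instances this needs. For our objective it takes about $\log|\Pi|/(\epsilon^2\delta)$ instances and a timeout of about $\mathrm{OPT}/\delta$. Most of the runs may time out, so the total is about $\mathrm{OPT}\cdot n\log|\Pi|/(\epsilon^2\delta^2)$.

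The closest technical work concerns first-order regret in contextual bandits, a question posed by Agarwal et al. (2017). Suppose that $(\epsilon,\delta)$ is fixed and $\mathrm{OPT}$ is roughly known. Feeding capped runtimes to the algorithm of Allen-Zhu et al. (2018) then yields a randomized selector whose capped mean is near-optimal in expectation, in solver time of the same order as ours. That route serves one cap at a time and keeps a weight for every member of $\Pi$. Foster and Krishnamurthy (2021) avoid enumeration by assuming a correctly specified model of the losses. We make no such assumption.

### 1.2 Our Contributions

We introduce Structured Procrastination with Menus (SPM) and prove three results.

1. **A stronger benchmark (Theorem 3.4).** For every finite $\Pi$, SPM returns one deterministic selector that meets every $(\epsilon,\delta)$ guarantee affordable in the elapsed time. The solver time required is at most $\tilde O(\mathrm{OPT}\cdot n\log|\Pi|/(\epsilon^2\delta))$, and less on easy problems. The adaptive bound of SPC is the special case of constant selectors.
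2. **Lower bounds (Theorem 4.1).** The worst-case bound is nearly tight, including the factor $\log|\Pi|$. Every procedure that returns a member of $\Pi$ needs $\delta^{-2}$ in place of $\delta^{-1}$, however it shares runs among selectors.
3. **Efficiency (Theorem 5.1).** If the output may be randomized, the worst-case bound is attained in polynomial time given an optimization oracle for $\Pi$.

### 1.3 Other Related Work

Utilitarian configuration (Graham et al., 2023, 2026) offers anytime guarantees for a bounded utility of runtime. Kuş et al. (2024) study empirically how to lower the cost of training selectors.

Several of our ingredients have antecedents. The lowest-confidence-bound scheduler is from SPC, and doubling a guess of $\mathrm{OPT}$ is from LeapsAndBounds. Covering all plausible policies through oracle calls goes back to Dudík et al. (2011) and Agarwal et al. (2014). Discarding rarely chosen actions is central to Allen-Zhu et al. (2018). Learning a *menu* of labels before learning a predictor appears in Brukhim et al. (2022). What we add is a way to build menus that are cheap to run and lose almost nothing against the optimum.

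## 2 Model

Let $N$ be a set of $n$ configurations and $\Gamma$ a distribution over instances. Configuration $i$ takes time $R(i,j)\in[\kappa_0,\infty]$ on instance $j$, where $\kappa_0>0$ is known. A run with timeout $\theta$ costs $R(i,j,\theta)=\min\{R(i,j),\theta\}$. It reveals this value and whether the run finished. We call $\theta$ *dyadic* if $\theta=2^a\kappa_0$ for an integer $a\ge0$.

The *features* of an instance are whatever can be seen without running the solver. A *selector* $\pi$ maps features to $N$, and we write $\pi(j)$ for its choice on $j$. Let
$$R(\pi,j)=R(\pi(j),j),\qquad R(\pi,j,\theta)=\min\{R(\pi,j),\theta\},\qquad R_\theta(\pi)=\mathbb E_{j\sim\Gamma}R(\pi,j,\theta).$$

We are given a finite class $\Pi$ of selectors. Let $\mathrm{OPT}=\min_{\pi\in\Pi}R_\infty(\pi)$, assumed finite, and let $\pi^*$ attain it. As in earlier work, *time* means total solver time. Drawing instances and evaluating selectors are free. Section 5 addresses the remaining computation.

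**Definition 2.1.** Let $\epsilon,\delta\in(0,1]$. A selector $\sigma$, not necessarily in $\Pi$, is *$(\epsilon,\delta)$-optimal* if some threshold $\theta\ge 0$ satisfies $R_\theta(\sigma)\le(1+\epsilon)\mathrm{OPT}$ and $\Pr_j[R(\sigma,j)>\theta]\le\delta$. Otherwise it is *$(\epsilon,\delta)$-suboptimal*. It has *grade* $g$ if it is $(\epsilon,\delta)$-optimal whenever $1/(\epsilon^2\delta)\le g$.

When $\Pi$ consists of the $n$ constant selectors, this is the objective of Kleinberg et al. (2017, 2019). Following the latter, define
$$V_\pi=\min\Big\{\frac1{\epsilon^2\delta},\ \inf\Big\{\frac1{\tilde\epsilon^2\tilde\delta}:\pi\text{ is }(\tilde\epsilon,\tilde\delta)\text{-suboptimal}\Big\}\Big\}\ \ge 1 .$$
Call $\mathcal C\subseteq\Pi$ a *cover* if, for every $\pi\in\Pi$ and every instance $j$, some $\pi'\in\mathcal C$ has $\pi'(j)=\pi(j)$ and $V_{\pi'}\ge V_\pi$. Put
$$H(\epsilon,\delta)=\min_{\text{covers }\mathcal C}\ \sum_{\pi\in\mathcal C}V_\pi\ \le\ \sum_{\pi\in\Pi}V_\pi .$$

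## 3 Structured Procrastination with Menus

SPM takes a failure probability $\zeta\in(0,1)$ and runs two threads at equal speed. From time to time a thread *announces* a selector together with a grade. When interrupted, SPM returns the announced selector of highest grade, or any member of $\Pi$ if there is none. Hats denote sample averages, and $\log$ is to base 2.

### 3.1 Description of the algorithm

**The confidence thread.** This thread is a version of SPC that shares runs among selectors. For each level $\ell\ge0$ it has one sample of $m_\ell=\lceil4^\ell L_\ell\rceil$ instances, where $L_\ell=\ln(16|\Pi|(\ell+1)^3/\zeta)$. Each $\pi\in\Pi$ has a level $\ell$ and a timeout $\tau$, both initially $0$. Its lower confidence bound, computed on the sample for its level, is
$$\Lambda_\pi=\max\Big\{\kappa_0,\ \max_{\text{dyadic }\theta\le\tau}\Big(\sqrt{\hat R_\theta(\pi)}-2^{-\ell}\sqrt\theta\Big)_+^2\Big\}.$$
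The thread repeatedly chooses a selector $\pi$ with the smallest $\Lambda_\pi$.

- If $\tau<4^\ell\Lambda_\pi$, it sets $\tau:=\max\{\kappa_0,2\tau\}$ and runs $\pi$ on the sample with timeout $\tau$. It skips any run whose outcome follows from an earlier run.
- Otherwise it announces $\pi$ with grade $4^\ell/324$, and sets $\ell:=\ell+1$ and $\tau:=0$.

Sharing runs is not enough, as a toy example shows.

**Example 3.1.** Configuration A always takes time 1, and configuration B takes a noisy time of order $1/\delta$. The instances fall into about $1/\delta$ equal slices. Each selector uses B on its own slice and A elsewhere. Every selector has constant mean runtime, but no two share a run of B, so comparing them takes time about $1/(\epsilon^2\delta^2)$. It is better to overrule the rare choice B altogether. On another problem, however, a rare choice may be exactly what makes a selector good.

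**Menus.** A *menu* $A$ maps features to subsets of $N$. Set operations on menus are pointwise. Given a *fallback* selector $f$, the *repair* $\pi[A,f]$ chooses $\pi(j)$ if $\pi(j)\in A(j)$, and $f(j)$ otherwise. Define
$$\begin{aligned}
\mathrm{cost}_\theta(A)&=\mathbb E\sum_{i\in A(j)}R(i,j,\theta), &
\mathrm{on}_\theta(\pi,A)&=\mathbb E\big[R(\pi,j,\theta)\mathbf 1\{\pi(j)\in A(j)\}\big],\\
\mathrm{off}(\pi,A)&=\mathbb E\big[R(\pi,j)\mathbf 1\{\pi(j)\notin A(j)\}\big], &
\mathrm{miss}_\theta(\pi,A)&=\mathbb E\big[R(f,j,\theta)\mathbf 1\{\pi(j)\notin A(j)\}\big].
\end{aligned}$$
Thus $\mathrm{off}$ is what a repair saves and $\mathrm{miss}$ is what it pays:
$$R_\theta(\pi^*[A,f])\le\mathrm{OPT}-\mathrm{off}(\pi^*,A)+\mathrm{miss}_\theta(\pi^*,A).\tag{1}$$
Running $f$ and everything on the menu evaluates all repairs at once.

**The menu thread.** This thread works in rounds $T=2,3,\dots$, with
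$$v=4^T,\qquad D=2T+1,\qquad \beta=T+32.$$
In each round it makes *attempts* with guesses $\mu=2^a\kappa_0$, for $a=0,1,\dots$, until one succeeds. An attempt uses $L=\ln(24|\Pi|D^4(a+1)^2/\zeta)$. It fails if its time exceeds $C_1D^4nLv\mu$, where $C_1$ is the absolute constant in Lemma 3.6. Every sample is drawn afresh.

The main subroutine enlarges a menu. It starts from everything not yet on the menu and prunes in $D$ iterations.

> **Algorithm 1: Extend$(A,f,F,b,\alpha,\phi)$**
>
> Set $\theta=vb$, $\ \rho=\alpha F/(12D)$, $\ s=12Dn/\alpha$ and $E=N\setminus A$. For $b'=vb,\ vb/2,\ \dots,\ b$:
>
> 1. Draw $\lceil\theta L/b'\rceil$ instances. On each instance $j$, run all of $E(j)$ with timeout $\theta$. This determines $\widehat{\mathrm{on}}_\theta(\pi,E)$ for all $\pi$.
> 2. Draw $\lceil(4s+1)\phi L/\rho\rceil$ instances and run $f$ on them with timeout $\phi$. This determines $\widehat{\mathrm{miss}}_\phi(\pi,B)$ for all $\pi$ and all menus $B$.
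> 3. Set $B=\emptyset$ and repeat at most $4s$ times. Find $\pi\in\Pi$ maximizing $\widehat{\mathrm{miss}}_\phi(\pi,B)-(\rho/b')\,\widehat{\mathrm{on}}_\theta(\pi,E)$. If the maximum exceeds $\rho$, add $\pi(j)$ to $B(j)$ for every $j$. Otherwise stop.
> 4. Set $E:=E\cap B$.
>
> Return $E$.

> **Algorithm 2: An attempt with guess $\mu$**
>
> 1. *Fallback.* Let $f$ be any member of $\Pi$. For $F=v\mu,\ v\mu/2,\ \dots,\ 32\mu$ (no iterations if $v=16$):
>    - Set $A=\text{Extend}(\emptyset,f,F,\mu,1/32,v\mu)$.
>    - Draw $\lceil32v\mu L/F\rceil$ instances, and run $f$ and all of $A$ with timeout $v\mu$.
>    - Replace $f$ by the repair $\pi[A,f]$, $\pi\in\Pi$, with the smallest $\hat R_{v\mu}$.
> 2. *Menus.* Put $b_k=16\mu2^{-k}$, $\ \phi_k=v\mu4^{-k}$ and $A_0=\emptyset$. For $k=1,\dots,T$, set
> $$E_k=\text{Extend}(A_{k-1},f,16\mu,b_{k-1},2^{-k},\phi_k),\qquad A_k=A_{k-1}\cup E_k.$$
> 3. *Selection.* Draw $\lceil vL\rceil$ instances. Run $f$ with timeout $v\mu$, and all of each $E_k$ with timeout $vb_{k-1}$. Find the candidate of least score, as defined below. If its score is at most $\mu$, succeed and announce it with grade $v/(24\beta)^2$. Otherwise fail.

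The *candidates* are the repairs $\sigma=\pi[A_k,f]$ with $\pi\in\Pi$ and $0\le k\le T$. We judge them pessimistically. Put $R^+(\sigma,j)=\infty$ if, for some $k'\le k$, we have $\pi(j)\in E_{k'}(j)$ and $R(\pi,j)>vb_{k'-1}$. Otherwise put $R^+(\sigma,j)=R(\sigma,j)$. Let $R^+_\theta(\sigma)=\mathbb E\min\{R^+(\sigma,j),\theta\}$, which is at least $R_\theta(\sigma)$. Step 3 observes the sample average $\hat R_\theta^+(\sigma)$ for every $\theta\le v\mu$. We set
$$e_\theta=\sqrt{\mu\theta/v},\qquad \mathrm{score}(\sigma)=\max_{\theta\in\{\mu,2\mu,4\mu,\dots,v\mu\}}\big(\hat R^+_\theta(\sigma)-3\beta e_\theta\big).$$

Step 2 rests on a dichotomy. Suppose that repairing $\pi^*$ to $A_k$ pays at most $b_k$. If it saves more than $b_k$, the menu is already good enough. If not, the choices of $\pi^*$ off the menu cost at most $b_k$. Halving the payment then takes about $n2^k$ further selectors, each of which adds cost only about $\mu2^{-k}$. So every extension costs about $n\mu$, however fine its accuracy.

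### 3.2 Justification of the menus

We use one concentration inequality. Let $\hat Z$ be the average of $m$ independent copies of $Z\in[0,z]$. With probability at least $1-2e^{-L}$,
$$\big|\sqrt{\hat Z}-\sqrt{\mathbb EZ}\big|\le\sqrt{zL/m},\tag{2}$$
and hence
$$\hat Z\le2\,\mathbb EZ+2zL/m,\qquad \mathbb EZ\le2\hat Z+2zL/m.\tag{3}$$
To see this, take $z=1$. Hoeffding (1963, Theorem 1) bounds the probability of deviating from the mean $p$ as far as $q$ by $e^{-m\,\mathrm{kl}(q,p)}$, and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

Call an attempt *clean* if (2) holds for all of the following averages:

- in Step 1 of Extend, $\widehat{\mathrm{on}}_\theta(\pi,E)$ for every $\pi\in\Pi$, and the solver time per instance;
- in Step 2 of Extend, with $(4s+1)L$ in place of $L$, $\widehat{\mathrm{miss}}_\phi(\pi,B)$ for every $\pi\in\Pi$ and every union $B$ of at most $4s$ members of $\Pi$;
- in the samples drawn by Algorithm 2 itself, every capped mean that it compares, and the solver time per instance.

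Each family of variables is fixed before its sample is drawn. The second family has at most $(|\Pi|+1)^{4s+1}$ members, so it fails with probability at most $2((|\Pi|+1)e^{-L})^{4s+1}$. Thus each of the at most $4D^2+D$ samples before the last fails with probability at most $4|\Pi|e^{-L}$. The last fails with probability at most $4D^2|\Pi|e^{-L}$. An attempt is therefore unclean with probability at most $\zeta/(D^2(a+1)^2)$. Summing over $T$ and $a$, **all attempts are clean with probability at least $1-\zeta/2$.**

**Lemma 3.2.** In a clean attempt, suppose that Extend is called with $R_\phi(f)\le F$. Its output $E$ has the following properties.

(a) $\mathrm{cost}_{vb}(E)\le96Dnb/\alpha$.

(b) Every $\pi\in\Pi$ with $\mathrm{off}(\pi,A)\le b$ has $\mathrm{miss}_\phi(\pi,A\cup E)\le\alpha F$.

(c) The call takes time $O\big(D^3nL\,(vb/\alpha+\phi/\alpha^2)\big)$.

*Proof.* In every call $1/\alpha$ is a positive integer, so $\rho\le F$ and $s=nF/\rho\ge n$. Consider one iteration. The additive terms in (3) are at most $2b'$ for $\mathrm{on}$ and at most $2\rho$ for $\mathrm{miss}$. Taking $B=\emptyset$ gives $\hat R_\phi(f)\le2F+2\rho\le4F$.

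(a) Let $\pi_1,\pi_2,\dots$ be the selectors added in Step 3, and let $B_q$ be the menu just before $\pi_q$ is added. On any one instance, at most $n$ additions bring a new configuration. Hence
$$\sum_q\Big(\rho+\frac\rho{b'}\,\widehat{\mathrm{on}}_\theta(\pi_q,E)\Big)\le\sum_q\widehat{\mathrm{miss}}_\phi(\pi_q,B_q)\le n\hat R_\phi(f)\le4s\rho .$$
The first inequality is strict if anything is added. So there are fewer than $4s$ additions, and Step 3 ends with its maximum at most $\rho$. Moreover,
$$\mathrm{cost}_\theta(E\cap B)\le\sum_q\mathrm{on}_\theta(\pi_q,E)\le2\sum_q\big(b'+\widehat{\mathrm{on}}_\theta(\pi_q,E)\big)\le8sb'.\tag{4}$$
The last iteration has $b'=b$, which gives (a).

(b) Since $E$ is disjoint from $A$, we have $\mathrm{on}_\theta(\pi,E)\le b\le b'$, and so $\widehat{\mathrm{on}}_\theta(\pi,E)\le4b'$. When Step 3 ends, this forces $\widehat{\mathrm{miss}}_\phi(\pi,B)\le5\rho$, and so $\mathrm{miss}_\phi(\pi,B)\le12\rho$. If $\pi(j)$ is absent from the final $A(j)\cup E(j)$, then it was absent from $B(j)$ in one of the $D$ iterations. Therefore $\mathrm{miss}_\phi(\pi,A\cup E)\le12D\rho=\alpha F$.

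(c) Each iteration begins with $\mathrm{cost}_\theta(E)\le16sb'$. For the first, this holds because $\mathrm{cost}_\theta(E)\le n\theta=nb'$. For the others it follows from (4). Step 1 draws at most $2\theta L/b'$ instances, each costing at most $n\theta$. By (3) it takes time at most
$$2\cdot\frac{2\theta L}{b'}\cdot16sb'+2n\theta L=O(s\theta L).$$
In Step 2 the average time per instance is at most $\min\{4F,\phi\}$. That step therefore takes at most $4F(4s+1)\phi L/\rho+\phi=O(s^2\phi L/n)$. Now substitute $s=12Dn/\alpha$ and sum over the $D$ iterations. ∎

The next lemma shows that a single candidate is good at all caps at once.

**Lemma 3.3.** Consider a clean attempt with $\mu\ge\mathrm{OPT}$, and disregard its time limit. Every call to Extend satisfies $R_\phi(f)\le F$, and Step 1 ends with $R_{v\mu}(f)\le16\mu$. Moreover, some candidate $\sigma^*$ satisfies
$$R^+_\theta(\sigma^*)\le\mathrm{OPT}+\beta e_\theta\qquad\text{for all }\theta\in[\mu,v\mu].$$

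*Proof.* We first show that Step 1 maintains $R_{v\mu}(f)\le F$. This is trivial for $F=v\mu$. Suppose it holds for some $F\ge32\mu$. Since $\mathrm{off}(\pi^*,\emptyset)=\mathrm{OPT}\le\mu$, Lemma 3.2(b) and (1) give
$$R_{v\mu}(\pi^*[A,f])\le\mu+F/32\le F/16 .$$
The additive term in (3) is at most $F/16$. So the chosen repair has empirical mean at most $3F/16$ and true mean at most $7F/16\le F/2$. Step 1 thus ends with $R_{v\mu}(f)\le16\mu$. As $\phi_k\le v\mu$, the calls in Step 2 also satisfy their hypothesis.

Write $u_k=\mathrm{off}(\pi^*,A_k)$. Let $k^*$ be the first $k<T$ with $u_k>b_k$, or $T$ if there is none. Put $\sigma^*=\pi^*[A_{k^*},f]$. Then
$$\mathrm{miss}_{\phi_k}(\pi^*,A_k)\le b_k\qquad(0\le k\le k^*).\tag{5}$$
For $k=0$ this is the bound on the fallback. For $k\ge1$ it is Lemma 3.2(b), because $u_{k-1}\le b_{k-1}$.

Fix $\theta\in[\mu,v\mu]=[\phi_T,\phi_0]$. We bound $\mathrm{miss}_\theta(\pi^*,A_{k^*})$ in three cases.

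- If $\theta\le\phi_{k^*}$ and $k^*<T$, it is at most $b_{k^*}<u_{k^*}$.
- If $\theta\le\phi_{k^*}$ and $k^*=T$, it is at most $b_T=16\mu/\sqrt v\le16e_\theta$.
- Otherwise $\phi_{k+1}<\theta\le\phi_k$ for some $k<k^*$. Since $A_k\subseteq A_{k^*}$, (5) bounds it by $b_k=32\sqrt{\mu\phi_{k+1}/v}\le32e_\theta$.

In every case (1) gives $R_\theta(\sigma^*)\le\mathrm{OPT}+32e_\theta$.

Finally, for $1\le k\le k^*$, Markov's inequality gives
$$\Pr\big[\pi^*(j)\in E_k(j),\ R(\pi^*,j)>vb_{k-1}\big]\le\frac{u_{k-1}}{vb_{k-1}}\le\frac1v .$$
So $R^+_\theta(\sigma^*)\le R_\theta(\sigma^*)+T\theta/v$. The claim follows because $\theta/v\le e_\theta$. ∎

### 3.3 Running time analysis

Write
$$L^*=\ln\Big(\frac{|\Pi|}\zeta\cdot\log\frac4{\epsilon\delta}\cdot\log\frac{2\,\mathrm{OPT}}{\kappa_0}\Big).$$

**Theorem 3.4.** There is an absolute constant $C$ such that, for every finite class $\Pi$, the following holds with probability at least $1-\zeta$, simultaneously for all $\epsilon,\delta\in(0,1]$. Whenever SPM is interrupted after solver time at least
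$$C\cdot\mathrm{OPT}\cdot L^*\cdot\min\Big\{H(\epsilon,\delta),\ \ \frac n{\epsilon^2\delta}\log^6\frac2{\epsilon\delta}\Big\},$$
it returns a deterministic $(\epsilon,\delta)$-optimal selector, possibly outside $\Pi$. If every member of $\Pi$ is constant, the returned selector is a single configuration.

For the class of all constant selectors, $H=\sum_iV_i$. The first term is then the bound of Kleinberg et al. (2019, Theorem 3.4), stated with an explicit failure probability. For general $\Pi$, the second term shows that the sum over selectors can always be replaced, up to logarithms, by just $n$ worst-case terms.

The proof uses one lemma for each thread.

**Lemma 3.5.** With probability at least $1-\zeta/2$, every grade announced by the confidence thread is correct, and for all $\epsilon,\delta$ the thread announces a grade of at least $1/(\epsilon^2\delta)$ within time $O(\mathrm{OPT}\cdot L^*H(\epsilon,\delta))$.

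*Proof.* There are at most $2\ell+2$ dyadic values in $[\mathrm{OPT},\,2\cdot4^\ell\mathrm{OPT}]$. By (2) and a union bound, with probability at least $1-\zeta/2$,
$$\big|\sqrt{\hat R_\theta(\pi)}-\sqrt{R_\theta(\pi)}\big|\le2^{-\ell}\sqrt\theta\tag{6}$$
for all levels $\ell$, all $\pi\in\Pi$ and all such $\theta$. Assume this event.

We claim that every chosen selector has $\Lambda_\pi\le\mathrm{OPT}$. If this has held so far, then no timeout at level $\ell$ exceeds $2\cdot4^\ell\mathrm{OPT}$. Each term defining $\Lambda_{\pi^*}$ is then at most $\mathrm{OPT}$: trivially if $\theta<\mathrm{OPT}$, and by (6) otherwise. So the claim holds for the next choice as well.

*Grades.* Suppose $\pi$ is announced at level $\ell$, and put $h=2^{-\ell}$. For dyadic $\theta\le\tau$ we have $\sqrt{\hat R_\theta(\pi)}\le\sqrt{\Lambda_\pi}+h\sqrt\theta$. For $\theta>\tau$ we have $\hat R_\theta(\pi)/\theta\le\hat R_\tau(\pi)/\tau\le4h^2$, since $\Lambda_\pi\le h^2\tau$. In either case $\sqrt{\hat R_\theta(\pi)}\le\sqrt{\mathrm{OPT}}+2h\sqrt\theta$.

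Let $1/(\epsilon^2\delta)\le4^\ell/324$, and take the dyadic $\theta\in[2\mathrm{OPT}/\delta,\,4\mathrm{OPT}/\delta)$. Then (6) applies and gives
$$\sqrt{R_\theta(\pi)}\le\sqrt{\mathrm{OPT}}\,\big(1+6h/\sqrt\delta\big)\le\sqrt{\mathrm{OPT}}\,(1+\epsilon/3).$$
Hence $R_\theta(\pi)\le(1+\epsilon)\mathrm{OPT}$, and $\Pr[R(\pi,j)>\theta]\le R_\theta(\pi)/\theta\le\delta$.

*Time.* Until a grade of at least $1/(\epsilon^2\delta)$ is announced, each grade announced for $\pi$ is at most $V_\pi$. So $\pi$ reaches level $\ell$ only if $4^\ell\le1296V_\pi$.

Let $\theta_\ell$ be the largest dyadic value at most $2\cdot4^\ell\mathrm{OPT}$, and fix an optimal cover $\mathcal C$. The runs of configuration $i$ on a level-$\ell$ instance $j$ have increasing dyadic timeouts, so together they cost at most $3R(i,j,\theta_\ell)$. If there is any such run, then $i=\pi'(j)$ for some $\pi'\in\mathcal C$ with $4^\ell\le1296V_{\pi'}$. Level $\ell$ therefore costs at most $3m_\ell\sum_{\pi'}\hat R_{\theta_\ell}(\pi')$, where the sum is over these $\pi'$.

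By the definition of $V_{\pi'}$, each $\pi'$ is $(1,\min\{1,2/V_{\pi'}\})$-optimal. Thus
$$R_{\theta_\ell}(\pi')\le2\mathrm{OPT}+2\theta_\ell/V_{\pi'}=O(\mathrm{OPT}),$$
and (6) gives $\hat R_{\theta_\ell}(\pi')=O(\mathrm{OPT})$. Summing the geometric series over levels charges $O(\mathrm{OPT}\cdot L^*V_{\pi'})$ to each $\pi'\in\mathcal C$. ∎

**Lemma 3.6.** For a large enough absolute constant $C_1$, the following holds when all attempts are clean. Every round of the menu thread ends with a guess $\mu<2\mathrm{OPT}$, and the grade it announces is correct.

*Proof.* We start with a calculation. Let $\theta\le v\mu$, $\ 0\le M\le\mu$ and $c\ge9$. Since $\theta/v\le e_\theta$,
$$0\le x\le M+ce_\theta\quad\Longrightarrow\quad\big(\sqrt x+\sqrt{\theta/v}\big)^2\le M+(c+3+2\sqrt c)\,e_\theta\le M+2ce_\theta.\tag{7}$$

Suppose the round reaches the guess $\mu\in[\mathrm{OPT},2\mathrm{OPT})$. We check that this attempt meets its time limit.

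- It makes at most $2D$ calls to Extend. In each, $vb/\alpha+\phi/\alpha^2=O(v\mu)$. By Lemmas 3.2(c) and 3.3, the calls take time $O(D^4nLv\mu)$ in total.
- Each call has $b/\alpha=32\mu$. By Lemma 3.2(a), each returned menu has cost $O(Dn\mu)$ at the timeout with which it is later run.
- By (3), each of the at most $D$ samples drawn directly in Step 1 then takes time $O(DnLv\mu)$, and the sample in Step 3 takes time $O(D^2nLv\mu)$.

So the attempt finishes if $C_1$ is large enough. Lemma 3.3, (2) and (7) give $\hat R^+_\theta(\sigma^*)\le\mathrm{OPT}+2\beta e_\theta$ at every scored cap. Hence
$$\mathrm{score}(\sigma^*)\le\mathrm{OPT}-\beta\mu/\sqrt v,\tag{8}$$
and the attempt succeeds. The round thus ends at this guess or earlier.

Now let $\sigma$ be the selector announced, let $\mu$ be the guess at that time, and put $M=\min\{\mu,\mathrm{OPT}\}\ge\mu/2$. Then $\mathrm{score}(\sigma)\le M$. This follows from the success test if $\mu<\mathrm{OPT}$, and from (8) otherwise. By (2) and (7), every scored cap satisfies
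$$R_\theta(\sigma)\le R^+_\theta(\sigma)\le M+6\beta e_\theta .$$
Let $1/(\epsilon^2\delta)\le v/(24\beta)^2$. Since $v\ge4/\delta$, some scored cap $\theta$ lies in $[2\mu/\delta,\,4\mu/\delta)$. For this cap,
$$6\beta e_\theta\le\frac{12\beta\mu}{\sqrt{v\delta}}\le\frac{24\beta M}{\sqrt{v\delta}}\le\epsilon M .$$
So $R_\theta(\sigma)\le(1+\epsilon)M\le(1+\epsilon)\mathrm{OPT}$, and $\Pr[R(\sigma,j)>\theta]\le2\mu/\theta\le\delta$. ∎

*Proof of Theorem 3.4.* With probability at least $1-\zeta$, the conclusions of both lemmas hold, so all announced grades are correct. It remains to bound the time until either thread announces a grade of at least $g=1/(\epsilon^2\delta)$. Lemma 3.5 gives the first term of the minimum.

The menu thread reaches grade $g$ in the first round with $v/(24\beta)^2\ge g$. This round has $D=O(\log2g)$ and $v=O(g\log^22g)$. All attempts up to its end have $\mu<2\mathrm{OPT}$ and $L=O(L^*)$. Their time limits sum geometrically over $\mu$ and $v$ to $O(\mathrm{OPT}\cdot L^*\,ng\log^62g)$. Running both threads costs a factor of two.

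If all members of $\Pi$ are constant, then by induction so are all menus, fallbacks and repairs. ∎

## 4 Lower Bounds

We now show that the worst-case bound is nearly tight, and that attaining it requires leaving $\Pi$.

**Theorem 4.1.** Let $n\ge2$, $d\ge1$, $\epsilon\le1/80$ and $\delta\le1/30$. Say that a procedure *solves $\Pi$ in time $t$* if, on every problem with class $\Pi$, $\kappa_0=1$ and $\mathrm{OPT}\le5$, it stops within solver time $t$ and returns an $(\epsilon,\delta)$-optimal selector with probability at least $7/8$.

(a) Some class with $|\Pi|=n^d$ requires $t=\Omega(nd/(\epsilon^2\delta))$, even if the output may be any randomized selector.

(b) Some class with $|\Pi|\le(n/\delta)^d$, containing all constant selectors, requires $t=\Omega(nd/(\epsilon^2\delta^2))$ if the output must belong to $\Pi$.

The proof combines two-point runtime distributions, as in Kleinberg et al. (2017), with the change-of-measure argument of Auer et al. (2002).

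**Lemma 4.2.** Take $d$ groups of $K\ge2$ arms. In each group, independently, a uniformly random arm is special. A pull returns an independent Bernoulli variable, of mean $(1-\gamma)p$ for a special arm and $p$ otherwise, where $p,\gamma\in(0,1/2]$. Suppose a procedure makes at most $Q=dK/(1024p\gamma^2)$ pulls and names one arm per group. Then the expected fraction of groups in which it names the special arm is at most $3/4$.

*Proof.* At most one eighth of the groups receive more than $8Q/d$ pulls. Fix a group, and modify the procedure so that it halts without an answer rather than exceed $8Q/d$ pulls there. Let $P_a$ be the law of its execution when arm $a$ of this group is special, and $P_0$ the law when none is. Let $Q_a$ count the pulls of arm $a$.

Since $\mathrm{kl}(p,(1-\gamma)p)\le4p\gamma^2$, the chain rule gives $\mathrm{KL}(P_0\|P_a)\le4p\gamma^2\,\mathbb E_0Q_a$. By Pinsker's and Jensen's inequalities,
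$$\frac1K\sum_aP_a(\text{names }a)\le\frac1K+\sqrt{\frac{4p\gamma^2}{2K}\cdot\frac{8Q}d}\le\frac58 .$$
Adding back the heavily sampled groups gives $3/4$. ∎

*Proof of Theorem 4.1.* Put $\gamma=40\epsilon$. In both constructions, an $(\epsilon,\delta)$-optimal output will identify the special arm in at least $7/8$ of the groups. Since $(7/8)^2>3/4$, the time $t$ must then allow more than $Q$ pulls.

(a) The feature $x$ is uniform on $[d]$, and $\Pi$ consists of all maps $[d]\to N$. Take $K=n$ and $p=4\delta$. On an instance with feature $x$, configuration $i$ takes time $1/\delta$ if an independent pull of arm $i$ in group $x$ returns 1, and time 1 otherwise. Then $\mathrm{OPT}\le5$.

Every selector takes time $1/\delta$ with probability at least $2\delta$, so an admissible threshold caps nothing. A selector that is wrong on a fraction $w$ of the groups has mean $\mathrm{OPT}+4w\gamma(1-\delta)$. Thus $(\epsilon,\delta)$-optimality forces $w\le1/8$. For a randomized selector, we name arms by sampling from it, and $w$ is the expected fraction wrong.

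A run reveals at most one pull, and it reveals nothing unless it costs at least 1. Hence $t\ge Q=\Omega(nd/(\epsilon^2\delta))$.

(b) Let $r=\lfloor1/(5\delta)\rfloor\ge6$ and $N=\mathbb Z_n$. The features $(x,y,z)$ are uniform on $[d]\times[r]\times\mathbb Z_n$. The arms of group $x$ are the pairs $(y,a)$ with $a\ne0$, so $K=r(n-1)$. Take $p=1/2$. Configuration $z$ takes time 1. For $a\neq0$, configuration $z+a$ takes time $2r$ if an independent pull of arm $(y,a)$ in group $x$ returns 1, and time $r$ otherwise.

For each choice of one arm $(y_x,a_x)$ per group, $\Pi$ contains the selector that uses $z+a_x$ when $y=y_x$ and uses $z$ otherwise. It also contains the constant selectors. Then $|\Pi|\le K^d+n\le(n/\delta)^d$ and $\mathrm{OPT}\le5/2$.

A constant selector takes time at least $r$ with probability at least $1/2$. Its mean at any admissible threshold is at least $r/2\ge3$, so it is $(\epsilon,\delta)$-suboptimal. Every other member of $\Pi$ takes time $2r$ with probability at least $1/(4r)>\delta$, so an admissible threshold caps nothing. If it is wrong on a fraction $w$ of the groups, its mean is $\mathrm{OPT}+w\gamma/2$. Again $(\epsilon,\delta)$-optimality forces $w\le1/8$.

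Now a run reveals nothing unless it costs at least $r$. Hence $t\ge rQ=\Omega(nd/(\epsilon^2\delta^2))$. ∎

## 5 Handling Many Selectors

Realistic classes are too large to enumerate. Suppose instead that we have an *optimization oracle*. Given finitely many instances and real costs $c(i,j)$, it returns a $\pi\in\Pi$ minimizing $\sum_jc(\pi(j),j)$. This is the operation used to fit a selector to a complete table of runtimes. Definition 2.1 applies equally to a *randomized* selector, which draws a deterministic selector independently for each instance.

**Theorem 5.1.** Given an optimization oracle for a finite class $\Pi$ of known size, there is an anytime procedure with the following property. With probability at least $1-\zeta$, for all $\epsilon,\delta\in(0,1]$, it returns an $(\epsilon,\delta)$-optimal randomized selector whenever it is interrupted after solver time
$$C\cdot\mathrm{OPT}\cdot L^*\cdot\frac n{\epsilon^2\delta}\log^6\frac2{\epsilon\delta}.$$
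The numbers of oracle calls, selector evaluations and arithmetic operations needed to reach this guarantee are polynomial in $n$, $1/\epsilon$, $1/\delta$, $\log(|\Pi|/\zeta)$ and $\log(2\mathrm{OPT}/\kappa_0)$.

*Proof.* Run the menu thread alone. Each maximization in Extend is one oracle call, and so is each update of the fallback. All samples have polynomial size. Every menu and repair is a circuit of set operations and conditionals over $O(D^3n+D^2n\sqrt v)$ members of $\Pi$.

Only the minimization in Step 3 of Algorithm 2 needs to change. View it as a zero-sum game between the $D$ scored caps and the candidates, with payoff $\hat R^+_\theta(\sigma)-3\beta e_\theta$. The payoffs lie in an interval of length $W=O(v\mu)$. A best response to any distribution over caps takes $T+1$ oracle calls, one for each menu $A_k$.

Multiplicative weights finds a mixed strategy within $\eta$ of the value of such a game using $O(W^2\ln D/\eta^2)$ best responses (Freund and Schapire, 1999). Take $\eta=\mu/\sqrt v$. Use the resulting mixture as the candidate, with its score defined through the averaged values of $\hat R^+_\theta$. By (8), this score is at most $\mathrm{OPT}$ when $\mathrm{OPT}\le\mu<2\mathrm{OPT}$. Inequality (2) passes from candidates to mixtures by Minkowski's inequality. The proof of Lemma 3.6 and the time bound for the menu thread now apply unchanged. ∎

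## 6 Conclusion

The anytime, adaptive guarantee of SPC extends from the best configuration to the best selector in any finite class. The worst-case solver time stays linear in $n$ and in the optimal runtime, and grows only logarithmically with the size of the class. Attaining this requires a procedure that can overrule the selectors it is given.

The gain comes from instance features: with constant selectors alone, we recover the bound of SPC and do not lower it. The returned selector may consult many members of $\Pi$, which matters when runs are very short. We have not optimized constants or logarithms, and we report no experiments. Natural next steps are more compact outputs and a version for the capped benchmark of CapsAndRuns.
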